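# Boundary stationarity for a recentred Bregman inexact linesearch forward–backward algorithm with entropy-like kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bregman inexact linesearch algorithm of Rebegoldi, Bonettini and Prato for minimizing the sum of a continuously differentiable, possibly nonconvex, function and a convex one. Its limit points are known to be stationary when the feasible set lies in the interior of the domain of the kernel. We remove this restriction by ending each iteration with a short move towards a fixed interior point. Under a relative inexactness criterion, every limit point of the modified algorithm is stationary, boundary points included, provided that the kernel satisfies two local convexity conditions and a growth condition. The Shannon and von Neumann entropies qualify. No Lipschitz gradient, relative smoothness or Kurdyka–Łojasiewicz property is needed. For $C^3$ Legendre kernels $\sum_i\psi(x_i)$ on the orthant, with $\psi''$ positive and nonincreasing and at least three variables, the guarantee holds if and only if $\int_0^1\sqrt{\psi''}<\infty$.

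## 1. Introduction

We address the problem

$$\min_{x\in \overline U}\ f(x)\equiv f_0(x)+f_1(x),\tag{1}$$

where $U=\operatorname{int}(\operatorname{dom}\varphi)\subseteq\mathbb R^n$ for a Legendre function $\varphi$, called the kernel. The function $f_1$ is proper, convex and lower semicontinuous, and $f_0$ is continuously differentiable on an open set containing the closure of $X=\operatorname{dom}f_1\cap U$. Bregman forward–backward methods [3] linearize $f_0$ at the current iterate and penalize the displacement with the distance

$$D_\varphi(y,x)=\varphi(y)-\varphi(x)-\nabla\varphi(x)^T(y-x).$$

Building on [2], Rebegoldi, Bonettini and Prato [1] combine an inexact step of this kind with an Armijo linesearch. They prove that all limit points are stationary if $\varphi$ is super-coercive, the errors vanish, and $f_1$ is continuous on a closed domain *contained in $U$* [1, Theorem 2]. The last hypothesis prevents the kernel from enforcing any constraint. For instance, it excludes the entropy $\sum_i x_i\log x_i$ on the orthant or the simplex, and the application in [1] uses a shifted entropy instead.

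The difficulty lies on the boundary of $U$, where the Bregman step can vanish at nonstationary points. Chen, Li and So [6] show that such spurious points can trap the iterates for arbitrarily long times, and they call for algorithmic safeguards. The positive results known to us need more than a $C^1$ term $f_0$. Ochs, Fadili and Brox [4, Theorem 22] reach boundary points under hypotheses on the generated sequence, including that the slopes of $f$ vanish along the relevant subsequence. Li and Cevher [5] treat convex objectives with the entropy kernel. Ding and Toh [7] study the associated flow and use random perturbations to obtain approximate stationarity. Most recently, Chen and So [8] and Chen, Fan and So [9] proved that bounded sequences converge to a stationary point. They work with separable kernels and a scaled Kurdyka–Łojasiewicz property, which they verify for continuous subanalytic objectives and suitable kernels with closed domain.

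In this paper we obtain stationarity on the boundary with no additional regularity of the objective. After the linesearch, we move towards a fixed point of $X$ by an amount proportional to the decrease just obtained. This recentring step only requires function values, and it leaves the proximal subproblem and the bounded steplengths unchanged. Theorem 1 contains [1, Theorem 2]. It also shows that, with recentring, a relative error criterion and a kernel satisfying Assumption 2 below, *every* limit point is stationary. The kernel may be nonseparable and its domain nonpolyhedral. Theorem 2 identifies exactly the kernels for which this holds within a natural separable class, and shows that recentring cannot be omitted. Unlike [8, 9], we do not claim convergence of the whole sequence.

Mixing with an interior point is an established device in online learning, going back to the fixed-share update of Herbster and Warmuth [10]. Our contribution is to tie the mixing weight to the decrease of a nonconvex objective, and to derive from this a bound on the distance that the iterates can travel near a nonstationary point.

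## 2. Algorithm and convergence result

We write $\partial_\epsilon$ for the $\epsilon$-subdifferential and refer to [15] for standard convex analysis. The letter $C$ denotes positive constants that do not depend on the iteration index. Set

$$\ell(y,x)=\nabla f_0(x)^T(y-x)+f_1(y)-f_1(x).$$

The following hypotheses are in force throughout.

**Assumption 1.**

(i) $\varphi$ is a Legendre function: it is proper, closed and convex, it is strictly convex and differentiable on $U$, and $\|\nabla\varphi(x)\|\to\infty$ as $x\in U$ approaches a point of $\operatorname{bd}U$.

(ii) $X\neq\emptyset$.

(iii) $(\varphi+f_1)(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$.

Item (iii) holds if $\varphi$ is super-coercive or $\operatorname{dom}f_1$ is bounded.

A point $\bar x\in\operatorname{dom}f_1\cap\overline U$ is *stationary* if $0\in\nabla f_0(\bar x)+\partial f_1(\bar x)+N_{\overline U}(\bar x)$, where $N$ is the normal cone. By (ii) and convexity, this is equivalent to

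$$\ell(u,\bar x)\ge0\qquad\forall u\in X.\tag{2}$$

The next assumption is needed only for limit points on $\operatorname{bd}U$. It involves the kernel alone, and we verify it in Section 3.

**Assumption 2.** For every nonempty bounded convex set $S\subseteq U$:

(i) $\varphi$ is strongly convex on $S$;

(ii) for every $u\in U$ there is $\nu\ge0$ such that $D_\varphi(u,\cdot)+\nu\|\cdot\|^2$ is convex on $S$;

(iii) if $U\ne\mathbb R^n$, there is a nonincreasing $\omega:(0,\infty)\to[0,\infty)$ such that

$$\|\nabla\varphi(x)\|\le\omega(\operatorname{dist}(x,\operatorname{bd}U))\quad\forall x\in S,\qquad\int_0^1\sqrt{\omega(t)/t}\,dt<\infty.$$

Given $x^{(k)}\in X$ and $\alpha_k>0$, let

$$h_k(y)=\ell(y,x^{(k)})+\frac1{\alpha_k}D_\varphi(y,x^{(k)}).$$

As in [1], an approximate proximal–gradient point is a point $\tilde y^{(k)}\in X$ such that

$$P_k:=-h_k(\tilde y^{(k)})>0,\qquad h_k(\tilde y^{(k)})\le\inf h_k+\epsilon_k.\tag{3}$$

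On the boundary we use the following relative criterion, with an arbitrary fixed $\sigma\geq0$:

$$-\nabla f_0(x^{(k)})-\frac{\nabla\varphi(\tilde y^{(k)})-\nabla\varphi(x^{(k)})}{\alpha_k}\in\partial_{\epsilon_k}f_1(\tilde y^{(k)}),\qquad\epsilon_k\le\sigma P_k.\tag{4}$$

Inclusions of this type are common in inexact Bregman methods, see [12]. Section 4 shows how the dual stopping rule of [1] yields (4).

---

**Algorithm 1** Recentred Bregman inexact linesearch algorithm

Fix $x^{(0)},p\in X$, $0<\alpha_{\min}\le\alpha_{\max}$, $\beta,\delta\in(0,1)$ and $\theta\ge0$.

FOR $k=0,1,2,\dots$

STEP 1. Select $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$.

STEP 2. Find $\tilde y^{(k)}\in X$ and $\epsilon_k\ge0$ satisfying (3). Let $d^{(k)}=\tilde y^{(k)}-x^{(k)}$.

STEP 3. Let $\lambda_k$ be the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ such that
$$f(x^{(k)}+\lambda d^{(k)})\le f(x^{(k)})-\beta\lambda P_k.$$
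Let $w^{(k)}=x^{(k)}+\lambda_kd^{(k)}$ and $\Delta_k=f(x^{(k)})-f(w^{(k)})$.

STEP 4. Let $\tau_k$ be the largest $\tau\in\{\delta^i\min(1,\theta\Delta_k):i=0,1,\dots\}$ such that
$$f(w^{(k)}+\tau(p-w^{(k)}))\le f(w^{(k)})+\Delta_k/2.$$
Let $x^{(k+1)}=w^{(k)}+\tau_k(p-w^{(k)})$.

END

---

For $\theta=0$ this is the algorithm of [1]. One may always take $p=x^{(0)}$.

All steps are well defined. The function $h_k$ is closed and coercive, so it has a minimizer. By the sum rule, and since $\partial\varphi$ is empty outside $U$, this minimizer lies in $X$ and satisfies the inclusion in (4) with $\epsilon_k=0$. If $\min h_k=0=h_k(x^{(k)})$, then $x^{(k)}$ is stationary and we stop. Otherwise (3) and (4) can be met. STEP 3 terminates because

$$f(x^{(k)}+\lambda d^{(k)})-f(x^{(k)})\le\lambda\,\ell(\tilde y^{(k)},x^{(k)})+o(\lambda)\le-\lambda P_k+o(\lambda).\tag{5}$$

On a bounded convex set $S\subseteq X$ containing $p$, the gradient $\nabla f_0$ is bounded and $f_1$ is convex and bounded below. Hence there is $M_S>0$ with

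$$f(w+\tau(p-w))\le f(w)+M_S\tau\qquad\forall w\in S,\ \tau\in[0,1],\tag{6}$$

so STEP 4 terminates too.

From now on the sequence of iterates is infinite. It lies in $X$ and satisfies

$$f(x^{(k+1)})\le f(x^{(k)})-\Delta_k/2,\qquad\Delta_k\ge\beta\lambda_kP_k.\tag{7}$$

By lower semicontinuity, its limit points belong to $\operatorname{dom}f_1$.

The first two lemmas adapt standard arguments [2, 11].

**Lemma 1.** *If (4) holds, then for all $u\in X$*

$$D_\varphi(u,\tilde y^{(k)})\le D_\varphi(u,x^{(k)})+\alpha_k\big(\ell(u,x^{(k)})+(1+\sigma)P_k\big).\tag{8}$$

*Proof.* Write the $\epsilon_k$-subgradient inequality given by (4) at $u$, and substitute the three points identity

$$(\nabla\varphi(\tilde y^{(k)})-\nabla\varphi(x^{(k)}))^T(u-\tilde y^{(k)})=D_\varphi(u,x^{(k)})-D_\varphi(u,\tilde y^{(k)})-D_\varphi(\tilde y^{(k)},x^{(k)}).$$

The result is $h_k(u)\ge h_k(\tilde y^{(k)})+D_\varphi(u,\tilde y^{(k)})/\alpha_k-\epsilon_k$, which implies (8). $\square$

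The same computation shows that the inclusion in (4) implies the second condition in (3).

**Lemma 2.** *Let $I\subseteq\mathbb N$ be infinite, with $\{x^{(k)}\}_{k\in I}$ bounded. Suppose that, for some $r>0$, $\varphi$ is bounded above on the points of $U$ within distance $r$ of $\{x^{(k)}\}_{k\in I}$. Then $\sum_k\Delta_k<\infty$, the sequence $\{\tilde y^{(k)}\}_{k\in I}$ is bounded, and $P_k\to0$ along $I$.*

*Proof.* The function $f$ is bounded below on bounded subsets of $X$. Thus (7) shows that $\sum_k\Delta_k<\infty$ and that $\{f_1(x^{(k)})\}_{k\in I}$ is bounded.

If $k\in I$ and $\|d^{(k)}\|\ge r$, convexity gives

$$\nabla\varphi(x^{(k)})^Td^{(k)}\le\frac{\|d^{(k)}\|}{r}\Big(\varphi\big(x^{(k)}+rd^{(k)}/\|d^{(k)}\|\big)-\varphi(x^{(k)})\Big)\le C\|d^{(k)}\|.$$

Then $h_k(\tilde y^{(k)})<0$ yields $\varphi(\tilde y^{(k)})+\alpha_kf_1(\tilde y^{(k)})\le C(1+\|\tilde y^{(k)}\|)$. Both $\varphi$ and $f_1$ have affine minorants and $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$, so a bound of the same form holds for $(\varphi+f_1)(\tilde y^{(k)})$. By Assumption 1(iii), $\{\tilde y^{(k)}\}_{k\in I}$ is bounded.

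Since $\nabla f_0$ is uniformly continuous on bounded subsets of $X$, the term $o(\lambda)$ in (5) is now uniform in $k\in I$. Suppose that $P_k$ is bounded away from zero along a subsequence of $I$. Then $\lambda_k\to0$ along it by (7), so the trial value $\lambda_k/\delta$ is eventually rejected. By (5) this gives $(1-\beta)P_k\le o(1)$, a contradiction. $\square$

The next lemma measures the effect of recentring at every dyadic scale.

**Lemma 3.** *Let Assumption 2 hold with $U\neq\mathbb R^n$. Let $S\subseteq U$ be bounded and convex with $p\in S$, let $u\in U$, and put $V=D_\varphi(u,\cdot)$. Then $\varphi$ is bounded on $S$. Moreover, there is a nondecreasing sequence $\{W_j\}_{j\ge0}$ with*

$$1\le W_j\to\infty,\qquad W_{j+1}\le4W_j,\qquad\sum_j\sqrt{2^{-j}W_j}<\infty,\tag{9}$$

*such that, for all $w\in S$, $\tau\in[0,1]$ and $j\ge0$,*

$$V(w+\tau(p-w))\le(1-a)V(w)+aW_j,\qquad a=\min(1,2^j\tau).\tag{10}$$

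*Proof.* Let $\rho=\operatorname{dist}(p,\operatorname{bd}U)$ and $w_t=w+t(p-w)$. Since $U$ is convex, $\operatorname{dist}(w_t,\operatorname{bd}U)\ge\rho t$, and so $\|\nabla\varphi(w_t)\|\le\omega(\rho t)$.

Monotonicity gives $\int_{t/2}^t\sqrt{\omega(s)/s}\,ds\ge\frac12\sqrt{t\omega(t)}$. Therefore

$$\sum_j\sqrt{2^{-j}\omega(\rho2^{-j})}<\infty.$$

The squares of these terms are summable too, whence $\int_0^1\omega(\rho t)\,dt<\infty$. Integrating along the segment from $w$ to $p$ shows that $\varphi$ is bounded on $S$. It follows that $V(w_t)\le C(1+\omega(\rho t))$ uniformly in $w\in S$.

Put $A_j=C'(2^{j/2}+\omega(\rho2^{-j}))$, with $C'\ge1$ so large that

$$V(w_t)+\nu(\operatorname{diam}S)^2\le A_j\qquad\forall w\in S,\ t\in[2^{-j},1],\ j\ge0,$$

where $\nu$ comes from Assumption 2(ii). Then (10) holds with $A_j$ in place of $W_j$. This is immediate if $\tau\ge2^{-j}$. Otherwise it follows from $w_\tau=(1-a)w+aw_{2^{-j}}$ and the convexity of $V+\nu\|\cdot\|^2$.

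Finally, let $W_j=\sum_{i\ge j}4^{j-i}A_i\ge A_j$. We have

$$\sqrt{2^{-j}W_j}\le\sum_{i\ge j}2^{(j-i)/2}\sqrt{2^{-i}A_i},$$

and the right-hand side is summable in $j$. The sequence $\{W_j\}$ is nondecreasing because $\{A_j\}$ is, and $W_{j+1}=4(W_j-A_j)\le 4W_j$. $\square$

We can now prove the main result. Part (i) is a mild extension of [1, Theorem 2], and the new statement is part (ii).

**Theorem 1.** *Let Assumption 1 hold, and let $\bar x$ be a limit point of a sequence generated by Algorithm 1.*

*(i) If $\bar x\in U$, and either $\epsilon_k\to0$ or (4) holds for all $k$, then $\bar x$ is stationary.*

*(ii) If Assumption 2 holds, $\theta>0$, and (4) holds for all $k$, then $\bar x$ is stationary, whether it lies in $U$ or on $\operatorname{bd}U$.*

*Proof.* (i) Let $x^{(k)}\to\bar x$ along $K\subseteq\mathbb N$. Since $\varphi$ is bounded near $\bar x$, Lemma 2 applies to a tail of $K$. Hence $P_k+\epsilon_k\to0$ along $K$ under either hypothesis. For $u\in X$ and $t\in(0,1)$, condition (3) and convexity give

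$$-P_k-\epsilon_k\le t\,\ell(u,x^{(k)})+\frac1{\alpha_{\min}}D_\varphi\big(x^{(k)}+t(u-x^{(k)}),x^{(k)}\big).$$

The function $\ell(u,\cdot)$ is upper semicontinuous, so in the limit

$$0\le t\,\ell(u,\bar x)+\frac1{\alpha_{\min}}D_\varphi(\bar x+t(u-\bar x),\bar x)=t\,\ell(u,\bar x)+o(t).$$

Letting $t\downarrow0$ proves (2).

(ii) Suppose that $\bar x$ is not stationary. By (i), $\bar x\in\operatorname{bd}U$. By upper semicontinuity, there are $u\in X$, $\kappa>0$ and a closed ball $B$ with centre $\bar x$ and radius $r>0$ such that

$$\ell(u,x)\le-2\kappa\qquad\forall x\in B\cap\overline X\cap\operatorname{dom}f_1.\tag{11}$$

Let $I=\{k:x^{(k)}\in B\}$, $V=D_\varphi(u,\cdot)$ and $V_k=V(x^{(k)})$.

By Lemma 3, $\varphi$ is bounded on bounded subsets of $U$, so Lemma 2 applies to $I$. Choose a bounded convex set $S\subseteq X$ that contains $p$ and the points $x^{(k)},\tilde y^{(k)}$ for $k\in I$. Let $\{W_j\}$ be the sequence that Lemma 3 provides for $S$ and $u$.

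*Step 1: estimates for one iteration.* Taking $x^{(k)}$ as the test point in (8) and using Assumption 2(i), we get $\|d^{(k)}\|^2\le CP_k$ for $k\in I$. By Assumption 2(ii), (8) and (11),

$$V(w^{(k)})\le V_k+\lambda_k\Big(\alpha_k\big(-2\kappa+(1+\sigma)P_k\big)+\nu\|d^{(k)}\|^2\Big).$$

Put $c=\alpha_{\min}\kappa$. Since $P_k\to0$ along $I$, for all large $k\in I$ we have

$$V(w^{(k)})\le V_k-c\lambda_k.\tag{12}$$

By (6), STEP 4 accepts every trial value $\tau\le\Delta_k/(2M_S)$. As $\Delta_k\to0$, for all large $k\in I$

$$\min\{\theta,\delta/(2M_S)\}\,\Delta_k\le\tau_k\le\theta\Delta_k.$$

Because $\theta>0$, this and (7) give $\lambda_k^2\|d^{(k)}\|^2\le C\lambda_k\Delta_k\le C\lambda_k\tau_k$. Hence, for a constant $C_1$ and all large $k\in I$,

$$\|x^{(k+1)}-x^{(k)}\|\le C_1\big(\sqrt{\lambda_k\tau_k}+\tau_k\big),\tag{13}$$

and the right-hand side tends to zero.

*Step 2: $V_{k+1}\to\infty$ along $I$.* By (11) and part (i), all limit points of $\{x^{(k)}\}_{k\in I}$ lie on $\operatorname{bd}U$. By (13), so do those of the bounded sequence $\{x^{(k+1)}\}_{k\in I}$. Therefore $\|\nabla\varphi(x^{(k+1)})\|\to\infty$ along $I$.

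Take a closed ball in $U$ with centre $u$ and radius $\rho_u>0$. The inequalities $D_\varphi(u+\rho_ue,x)\ge0$, for $\|e\|=1$, give $V(x)\ge\rho_u\|\nabla\varphi(x)\|-C$ on $U$. This proves the claim.

*Step 3: length of a run inside $B$.* Fix $m\geq0$. Let $k_0$ be so large that (12), (13) and $V_{k+1}>2W_m$ hold for all $k\in I$ with $k\ge k_0$. Suppose that $k_0,k_0+1,\dots,k_1$ all belong to $I$, and partition these indices into the sets

$$J_j=\{k_0\le k\le k_1:\ 2W_j<V_{k+1}\le2W_{j+1}\},\qquad j\ge m.$$

Let $k\in J_j$. Since $V_{k+1}>2W_j$, inequality (10) with $w=w^{(k)}$ and $\tau=\tau_k$ forces $\tau_k<2^{-j}$ and $V(w^{(k)})>2W_j$. Then (10) and (12) yield

$$V_{k+1}\le V(w^{(k)})-2^j\tau_k\big(V(w^{(k)})-W_j\big)\le V_k-c\lambda_k-2^jW_j\tau_k.\tag{14}$$

Thus $V_k$ decreases along the run, and each nonempty $J_j$ consists of consecutive integers. Every index of $J_j$ except possibly the first satisfies $V_k\le2W_{j+1}\le8W_j$. We sum (14) over these indices and use $V\ge0$. For the first index we use $\lambda_k\le1$ and $\tau_k<2^{-j}$. This gives

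$$\sum_{k\in J_j}\lambda_k\le1+\frac{8W_j}c,\qquad\sum_{k\in J_j}\tau_k\le9\cdot2^{-j}.$$

By (13), the Cauchy–Schwarz inequality on each $J_j$, and $W_j\ge1$,

$$\sum_{k=k_0}^{k_1}\|x^{(k+1)}-x^{(k)}\|\le C_1\big(3\sqrt{1+8/c}+9\big)\sum_{j\ge m}\sqrt{2^{-j}W_j}.\tag{15}$$

*Step 4: conclusion.* By (9), we can fix $m$ so that the right-hand side of (15) is smaller than $r/2$. We then choose $k_0$ as in Step 3, with the further property $\|x^{(k_0)}-\bar x\|<r/2$.

If $k_0,\dots,k_1\in I$, then (15) shows that $k_1+1\in I$. By induction, $I$ contains every $k\ge k_0$. By (14), the sequence $\{V_k\}_{k\ge k_0}$ is then decreasing, which contradicts Step 2. $\square$

## 3. Admissible kernels and sharpness

Consider the separable kernels with $U=(0,\infty)^n$ given by

$$\varphi(x)=\sum_{i=1}^n\psi(x_i),\qquad\psi\in C^3(0,\infty),\quad\psi''>0\text{ nonincreasing},\quad\psi'(0^+)=-\infty,\tag{16}$$

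where $\psi$ is extended to $0$ by its limit. This class includes the Shannon entropy $t\log t$, the fractional powers $-t^q$ with $0<q<1$, and the Burg entropy $-\log t$.

**Proposition 1.** *Assumption 2 holds for every kernel (16) with $\int_0^1\sqrt{\psi''(t)}\,dt<\infty$. It also holds for the von Neumann entropy $\varphi(Y)=\operatorname{tr}(Y\log Y)$ on symmetric positive semidefinite matrices.*

*Proof.* For (16), item (i) follows from $\psi''\ge\psi''(R)>0$ on $(0,R]$. The derivative of $D_\psi(u,\cdot)$ is $\psi''(t)(t-u)$. It is nondecreasing on $(0,u]$ and Lipschitz continuous on $[u,R]$, which gives (ii).

For (iii), let $\chi(t)=\psi'(1)-\psi'(\min(t,1))$ and $\omega=C(1+\chi)$. The numbers $b_i=2^{-i}\sqrt{\psi''(2^{-i})}$ are summable by hypothesis and monotonicity, and $\chi(2^{-j})\le\sum_{i=1}^j2^ib_i^2$. Hence

$$\sqrt{2^{-j}\chi(2^{-j})}\le\sum_{i=1}^j2^{(i-j)/2}b_i.$$

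The right-hand side is summable in $j$. Since $\omega$ is nonincreasing, the integral in (iii) is finite.

For the von Neumann entropy, the eigenvalues of the Hessian at $Y$ are divided differences of the logarithm at the eigenvalues of $Y$. They are at least $1/\lambda_{\max}(Y)$, which gives (i). The function $D_\varphi(Z,Y)=\operatorname{tr}(Z\log Z-Z\log Y-Z+Y)$ is convex in $Y$ because the logarithm is operator concave. Finally, $\|I+\log Y\|\le C(1+|\log\lambda_{\min}(Y)|)$ on bounded sets, and $\lambda_{\min}(Y)$ is the distance to the boundary. $\square$

The same integral appears in [9, Corollary 1], in connection with a reparametrization used for subanalytic problems. For Algorithm 1 it is the exact threshold.

**Theorem 2.** *Let $n\ge3$, let $\varphi$ be as in (16), and fix $\beta,\delta\in(0,1)$ and $\theta\ge0$. The following are equivalent.*

*(a) For every problem (1) satisfying Assumption 1, and every run of Algorithm 1 satisfying (4), all limit points are stationary.*

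*(b) $\theta>0$ and $\int_0^1\sqrt{\psi''(t)}\,dt<\infty$.*

*If (b) fails, then (a) already fails with exact proximal points, $\alpha_k\equiv1$, and $f_1$ equal to the indicator function of $[0,3]^n$.*

In particular, the guarantee holds for the Shannon entropy and the fractional powers, and it fails for the Burg entropy.

The construction uses a spiral, as do the classical examples of nonconvergent descent methods [13]. We include the case $\theta=0$ to show that recentring is needed, and we claim no priority for it. In particular, we recall a 2026 preprint of Ding and Toh on nonstationary accumulation points of entropic mirror descent, which we have not been able to consult.

*Proof.* Theorem 1 and Proposition 1 show that (b) implies (a). Suppose that (b) fails, and take $p=(1,\dots,1)$. It suffices to treat $n=3$, since additional variables that start at $1$ and do not enter $f_0$ never move.

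Write $x=(s,z)\in\mathbb R\times\mathbb R^2$ and $q=(1,1)$. Put

$$\Lambda=\psi''(1/4),\qquad\kappa=\frac1{4+4\theta},\qquad\mu=\frac\kappa{1+4\Lambda},\qquad\eta_j=4^{-j},$$

$$m(z)=\mu(z_1-1),\qquad z(t)=q+\Big(\tfrac12+2^{-t/(2\pi)}\Big)(\cos t,\sin t).$$

We first construct the iterates, and then a function $f_0(s,z)=s\,m(z)+F(z)$ that generates them.

*Step 1: the iterates.* Given $s_k,t_k$ and positive numbers $c_k,v_k$, let $z^{(k)}=z(t_k)$ and $\tau_k=\theta\kappa c_k\le c_k/4$. Define $\tilde s_k$, $s_{k+1}$, $t_{k+1}$ and $\tilde z^{(k)}$ by

$$\psi'(\tilde s_k)=\psi'(s_k)-m(z^{(k)}),\qquad s_{k+1}=(1-\tau_k)\tilde s_k+\tau_k,$$

$$t_{k+1}=t_k+v_k,\qquad\tilde z^{(k)}=q+\frac{z^{(k+1)}-q}{1-\tau_k}.$$

*Round $j$* consists of the indices with $2\pi j\le t_k<2\pi(j+1)$. We start in round $4$, with $t_0=8\pi$ and $s_0=\mu\eta_4^2$. We shall choose $c_k,v_k$ so that, throughout round $j$,

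$$s_k,\tilde s_k\le\mu\eta_j^2,\qquad|s_k-\tilde s_k|\le c_k,\qquad v_k^2\le\mu c_k,\qquad c_k\le\eta_jv_k.\tag{17}$$

These bounds imply $v_k\le\mu\eta_j$ and $c_k\le\mu\eta_j^2$.

Assume inductively that round $j$ begins with $t_k\le2\pi j+\frac12$ and $s_k\le\mu\eta_j^2$. Define $a_0=\mu\eta_{j+1}^2$ and $a_i\downarrow0$ by $\psi'(a_i)=\psi'(a_0)-i$, and let $b_i=a_{i-1}-a_i$. Since $\int_{a_i}^{a_{i-1}}\psi''=1$, monotonicity of $\psi''$ and the Cauchy–Schwarz inequality give

$$b_{i+1}\le b_i,\qquad\psi''\ge1/b_i\ \text{ on }(0,a_i],\qquad\int_{a_i}^{a_{i-1}}\sqrt{\psi''}\le\sqrt{b_i}.$$

Set $\gamma_i=b_{2i-1}$ if $\theta>0$, and $\gamma_i=a_0$ if $\theta=0$. In both cases $b_{2i-1}\le\gamma_i\le a_0$. Since (b) fails, $\sum_i\sqrt{\gamma_i}=\infty$. Choose $N$ with $\sum_{i=1}^N\sqrt{\mu\gamma_i}\ge2\pi$. The round has two phases.

In the first phase, while $s_k>a_{2N}$, take $c_k=s_k-\tilde s_k$ and $v_k=c_k/\eta_j$. As long as $t_k\in[2\pi j,2\pi j+1]$, we have $m(z^{(k)})\ge\mu/4$, so $c_k>0$ and $s_{k+1}\le s_k-c_k/2$. Hence the partial sums over this phase satisfy

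$$\sum c_k\le2\mu\eta_j^2,\qquad\sum v_k\le2\mu\eta_j\le\tfrac12.$$

Thus $t_k$ does stay in that interval, and (17) holds because $c_k\le s_k\le\mu\eta_j^2$. The phase is finite. Otherwise $s_k$ and $\tilde s_k$ would have a common positive limit, contradicting $\psi'(s_k)-\psi'(\tilde s_k)\ge\mu/4$.

In the second phase, take $c_k=\gamma_i$ and $v_k=\sqrt{\mu\gamma_i}$ successively for $i=N,N-1,\dots$, until the angle reaches $2\pi(j+1)$. This takes at most $N$ steps. If $s_k\le a_{2i}$, then $|m(z^{(k)})|\le1$ gives

$$\tilde s_k\le a_{2i-1},\qquad|s_k-\tilde s_k|\le b_{2i-1}\le c_k.$$

Moreover $\tau_k\le b_{2i-1}$, so $s_{k+1}\le a_{2i-2}$ and the bound propagates. The remaining inequalities in (17) follow from $c_k\le a_0\le\mu\eta_j^2$. The next round begins with $s_k\le a_0=\mu\eta_{j+1}^2$ and $t_k\le2\pi(j+1)+\frac12$, which completes the induction.

All points $z^{(k)},\tilde z^{(k)}$ are within distance $3/4$ of $q$. Since $\|z'(t)\|\le1$ for $t\ge8\pi$, we also have

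$$\|\tilde z^{(k)}-z^{(k+1)}\|\le\tau_k,\qquad\|\tilde z^{(k)}-z^{(k)}\|\le2v_k.\tag{18}$$

*Step 2: the objective.* Define numbers $F_k$ by

$$F_k-F_{k+1}=\kappa c_k-s_km(z^{(k)})+\tilde s_km(\tilde z^{(k)}).\tag{19}$$

By (17) and (18), the right-hand side is at most $4\eta_jv_k$ in absolute value during round $j$. It is therefore summable, and we normalize so that $F_k\to0$. With $\psi'$ applied componentwise, put

$$G_k=\psi'(z^{(k)})-\psi'(\tilde z^{(k)})-s_k\nabla m.$$

Then $G_k\to0$.

Let $Z$ be the compact set formed by the circle $\|z-q\|=\frac12$ and all points $z^{(k)},\tilde z^{(k)}$. To $z^{(k)}$, and to $\tilde z^{(k-1)}$ when $k\ge1$, assign the angle $t_k$, the value $F=F_k$ and the vector $G=G_k$. To points of the circle assign the angle $\infty$, $F=0$ and $G=0$.

Let $y,y'\in Z$ have angles $t<t'$, with $t$ in round $j$. Summing the bound on (19) gives

$$|F(y)-F(y')|\le C4^{-j}\min(t'-t,1).$$

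If $t'-t\le\pi$, then $\|y-y'\|\ge(t'-t)/\pi$, because both points are at distance at least $\frac12$ from $q$. If $t'-t>\pi$, comparing their distances from $q$ and using (18) gives

$$\|y-y'\|\ge2^{-j-1}(1-2^{-1/2})-\eta_j^2\ge2^{-j-3}.$$

So points with different angles are distinct, the assignment is consistent, and

$$|F(y)-F(y')|\le C2^{-j}\|y-y'\|.$$

Points with equal angles have equal values of $F$. The points off the circle are isolated in $Z$, and $G_k\to0$. It follows that $F$ and $G$ are continuous on $Z$, and that

$$F(y')-F(y)-G(y)^T(y'-y)=o(\|y'-y\|)$$

uniformly for $y,y'\in Z$ as $\|y'-y\|\to0$. Under these conditions, Whitney's theorem [14] extends $F$ to a function in $C^1(\mathbb R^2)$ with $\nabla F=G$ on $Z$. Set $f_0(s,z)=s\,m(z)+F(z)$.

*Step 3: verification.* Let $x^{(k)}=(s_k,z^{(k)})$ and $\tilde y^{(k)}=(\tilde s_k,\tilde z^{(k)})$. Both lie in $(0,3)^3$, and by construction

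$$\nabla f_0(x^{(k)})=\nabla\varphi(x^{(k)})-\nabla\varphi(\tilde y^{(k)}).$$

Hence $\tilde y^{(k)}$ is the exact minimizer of $h_k$ for $\alpha_k=1$. By (17) and (18),

$$0<P_k=D_\varphi(x^{(k)},\tilde y^{(k)})\le\big(\nabla\varphi(x^{(k)})-\nabla\varphi(\tilde y^{(k)})\big)^T(x^{(k)}-\tilde y^{(k)})\le\mu c_k+4\Lambda v_k^2\le\kappa c_k.$$

By (19), $f(x^{(k)})-f(\tilde y^{(k)})=\kappa c_k$. So STEP 3 returns $\lambda_k=1$ and $\Delta_k=\kappa c_k$.

The first trial value in STEP 4 is $\theta\Delta_k=\tau_k$, and the trial point is $x^{(k+1)}$. It is accepted, since

$$f(x^{(k+1)})-f(\tilde y^{(k)})=s_{k+1}m(z^{(k+1)})-\tilde s_km(\tilde z^{(k)})\le2\mu\tau_k\le\Delta_k/2.$$

Thus $\{x^{(k)}\}$ is a run of Algorithm 1. As $t_k\to\infty$, $v_k\to0$ and $s_k\to0$, the point $\bar x=(0,\frac12,1)$ is a limit point. There $\nabla f_0(\bar x)=(-\mu/2,0,0)$, so $\ell(p,\bar x)=-\mu/2<0$ and $\bar x$ is not stationary. $\square$

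## 4. Practical computation of the approximate point

Suppose that $\varphi$ is super-coercive and that $f_1=g\circ A$, with $A\in\mathbb R^{m\times n}$ and $g$ convex and finite valued. We show that the dual procedure of [1, Section 3] then produces a point satisfying (4).

For $v\in\operatorname{dom}g^*$, define

$$y(v)=\nabla\varphi^*\big(\nabla\varphi(x^{(k)})-\alpha_k(\nabla f_0(x^{(k)})+A^Tv)\big)\in U,$$

$$\epsilon(v)=g(Ay(v))+g^*(v)-v^TAy(v)\ge0.$$

The Fenchel–Young inequality gives $A^Tv\in\partial_{\epsilon(v)}f_1(y(v))$, which is the inclusion in (4). The dual function of the subproblem is $\Psi_k(v)=h_k(y(v))-\epsilon(v)$. The stopping test of [1], with $\eta\in(0,1)$, reads

$$h_k(y(v))\le\eta\,\Psi_k(v).\tag{20}$$

If $x^{(k)}$ is not stationary, then $\Psi_k(v)\le\min h_k<0$. So (20) implies $P_k>0$ and $\epsilon(v)\le(1/\eta-1)P_k$ for $\tilde y^{(k)}=y(v)$. Thus (3) and (4) hold with $\sigma=1/\eta-1$.

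Suppose that the dual iterates $v_l$ converge to a maximizer of $\Psi_k$ and that $\Psi_k(v_l)\to\max\Psi_k$. Since $g$ is finite, there is no duality gap, and $y(v_l)$ converges to the minimizer of $h_k$. The two sides of (20) then tend to $\min h_k$ and $\eta\min h_k$, respectively. Hence the test is met after finitely many inner iterations.

## 5. Application to Poisson image restoration

In the model of [1, Section 4], $f_0$ is the Kullback–Leibler discrepancy between the data and $Hx+b$, where $H$ has nonnegative entries and no zero column, and $b>0$. We take $f_1=\rho\,TV$, a positive multiple of the total variation. It has the form $g\circ A$, with $A$ the discrete gradient.

Theorem 1 allows the unshifted entropy $\varphi(x)=\sum_ix_i\log x_i$, for which

$$y(v)_i=x_i^{(k)}\exp\big(-\alpha_k(\nabla f_0(x^{(k)})+A^Tv)_i\big).$$

Nonnegativity then needs neither a projection nor additional dual variables.

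The objective is coercive on the orthant, so the iterates are bounded by (7). With $\theta>0$ and the test (20), Theorem 1(ii) shows that every limit point is stationary, and hence a minimizer by convexity. This includes limit images with zero pixels. If a nonconvex $C^1$ penalty that is bounded below is added to $f_0$, the iterates remain bounded and all their limit points remain stationary. We have not tested the effect of recentring on numerical performance.

## References

[1] S. Rebegoldi, S. Bonettini and M. Prato 2018, A Bregman inexact linesearch-based forward–backward algorithm for nonsmooth nonconvex optimization, *J. Phys.: Conf. Ser.* **1131**, 012013.

[2] S. Bonettini, I. Loris, F. Porta and M. Prato 2016, Variable metric inexact line-search-based methods for nonsmooth optimization, *SIAM J. Optim.* **26**, 891–921.

[3] H. H. Bauschke, J. Bolte and M. Teboulle 2017, A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications, *Math. Oper. Res.* **42**, 330–348.

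[4] P. Ochs, J. Fadili and T. Brox 2017, Non-smooth non-convex Bregman minimization: unification and new algorithms, arXiv:1707.02278.

[5] Y.-H. Li and V. Cevher 2017, Convergence of the exponentiated gradient method with Armijo line search, arXiv:1712.08480.

[6] H. Chen, J. Li and A. M.-C. So 2024, Spurious stationarity and hardness results for Bregman proximal-type algorithms, arXiv:2404.08073.

[7] K. Ding and K.-C. Toh 2025, On exploration of an interior mirror descent flow for stochastic nonconvex constrained problem, arXiv:2507.15264.

[8] H. Chen and A. M.-C. So 2026, On the iterate convergence of Bregman projected gradient method, arXiv:2608.05035.

[9] H. Chen, J. Fan and A. M.-C. So 2026, A unified framework for iterate convergence of Bregman proximal methods, arXiv:2608.05536.

[10] M. Herbster and M. K. Warmuth 1998, Tracking the best expert, *Mach. Learn.* **32**, 151–178.

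[11] G. Chen and M. Teboulle 1993, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, *SIAM J. Optim.* **3**, 538–543.

[12] L. Yang and K.-C. Toh 2021, Inexact Bregman proximal gradient method and its inertial variant with absolute and partial relative stopping criteria, arXiv:2109.05690.

[13] P.-A. Absil, R. Mahony and B. Andrews 2005, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.* **16**, 531–547.

[14] H. Whitney 1934, Analytic extensions of differentiable functions defined in closed sets, *Trans. Amer. Math. Soc.* **36**, 63–89.

[15] R. T. Rockafellar 1970, *Convex Analysis* (Princeton University Press).
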